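# A Variational Proof of the Score Distribution in Centered Semi-Supervised Graph Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph regularization with centered similarities assigns asymptotically Gaussian scores to the unlabelled points of a high dimensional Gaussian mixture (Mai and Couillet, 2020). We give a short proof of this theorem that inverts no random matrix and leaves out no sample. The objective is bounded from above by one Gaussian comparison and two completed squares, and from below by summing a geometric series. The proof also identifies a regime where the original formulas need a correction.

## 1. Introduction

Graph-based semi-supervised learning looks for scores that agree with the known labels and vary little between similar samples. In high dimensions, its classical Laplacian form gains almost nothing from unlabelled data (Mai and Couillet, 2018). Mai and Couillet (2020) repaired this by centering the similarity matrix and fixing the norm of the scores. Their performance guarantees rest on one theorem: an unlabelled score is asymptotically Gaussian, with a mean and a variance given by a scalar equation.

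Their proof, the only one known to us, starts from the expression of the scores through the resolvent of a random matrix. It uses deterministic equivalents, a rank-four Woodbury expansion, leave-one-out and leave-two-out estimates, and a sign analysis to select the right root of the final equation.

We work with the objective function instead. We show that any vector whose entries are far from the predicted distribution has an objective below an explicit number $V$, and we build one vector that nearly reaches $V$. Nothing needs to be known about the solution except that it does at least as well as this vector. Beyond textbook Gaussian estimates and limit theorems, the only tool is the Sudakov–Fernique inequality.

The setting is recalled in Section 2 and the theorem is stated in Subsection 3.1. As printed, the original statement fails for strongly curved kernels (Subsection 3.2). We prove it wherever it is true, and obtain the correct formula elsewhere. Section 4 credits the ideas we borrow. Appendix A contains the proof, which also treats unequal covariances, and Appendix B proves the kernel expansion it uses.

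*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\Pi_X$ the orthogonal projection on $X$. Limits are taken as $p\to\infty$, and "with high probability" means with probability tending to one. For vectors and matrices, $O(\cdot)$ and $o_P(\cdot)$ refer to the norm. $\mathcal W_2$ is the quadratic Wasserstein distance. References to Mai and Couillet (2020) are to the arXiv text of June 2020.

## 2. Background

### 2.1 Centered Regularization Method

The samples $x_1,\dots,x_n\in\mathbb R^p$ come from two classes $\mathcal C_1,\mathcal C_2$. The first $n_l$ carry a label, $-1$ for $\mathcal C_1$ and $+1$ for $\mathcal C_2$, and the other $n_u$ do not. For a non-increasing function $h$, let
$$
W=\big\{h(\|x_i-x_j\|^2/p)\big\}_{i,j=1}^n,\qquad P=I_n-\tfrac1n1_n1_n^{\sf T},\qquad \hat W=PWP .
$$
Let $f_{[l]}$ be the vector of labels minus their average, and fix $e>0$. The method returns
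$$
f^*\in\arg\max_{f\in\mathcal F}f^{\sf T}\hat Wf,\qquad \mathcal F=\big\{f=(f_{[l]},f_{[u]}):\ \|f_{[u]}\|^2=n_ue^2\big\}. \tag{1}
$$
Ties, if any, are broken in a way that does not depend on the numbering of the samples.

### 2.2 High Dimensional Data Model

**Assumption 1.** The samples are i.i.d. Each belongs to $\mathcal C_k$ with a fixed probability $\rho_k\in(0,1)$, and then has law $\mathcal N(\mu_k,C_k)$. Moreover:

- $\|C_k\|$, $\|C_k^{-1}\|$ and $\|\mu_2-\mu_1\|$ are $O(1)$, while $\operatorname{tr}(C_1-C_2)$ and $\|C_1-C_2\|_F^2$ are $O(\sqrt p)$;
- $c_l=n_l/p$ and $c_u=n_u/p$ stay in a compact subset of $(0,\infty)$;
- $\tau=\operatorname{tr}(C_1+C_2)/p$ stays in a compact set, near which $h$ is $C^3$ with $h'<0$.

This is the model of Mai and Couillet (2020), with two conditions made explicit. Their proof needs the ratios bounded above, since it uses $\|\hat W\|=O(1)$. It also needs $h'(\tau)\ne0$: a kernel that is flat around $\tau$ ignores the data.

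Multiplying $h$ by a positive number does not change $f^*$, so **we normalize $-2h'(\tau)=1$**. We write
$$
\rho=\rho_1\rho_2,\qquad \zeta_k=(-1)^k(1-\rho_k),\qquad \beta=\max\{h''(\tau),0\},\qquad r=h(0)-h(\tau)-\tau/2 .
$$
Note that $\zeta_2-\zeta_1=1$, $\sum_k\rho_k\zeta_k=0$ and $\sum_k\rho_k\zeta_k^2=\rho$.

## 3. Performance Analysis

### 3.1 Statistical Characterization

Given a vector $\nu$ and a nonzero matrix $\Sigma\succeq0$, put $Q_\xi=(I-\xi\Sigma)^{-1}$ and
$$
\theta(\xi)=\rho\xi\,\nu^{\sf T}Q_\xi\nu,\qquad s(\xi)=\rho\xi^2\,\nu^{\sf T}Q_\xi\Sigma Q_\xi\nu,\qquad q(\xi)=\frac{\xi^2}p\operatorname{tr}(\Sigma Q_\xi)^2 .
$$
On the interval $(0,\xi_{\sup})$ where $\xi\|\Sigma\|<1$, $\theta<1$ and $q<c_u$, define
$$
m(\xi)=\frac{2c_l\theta}{c_u(1-\theta)},\qquad 
\sigma^2(\xi)=\frac{\rho(2c_l+c_um)^2s+\rho(4c_l+c_um^2)q}{c_u(c_u-q)},\qquad T(\xi)=\rho m^2+\sigma^2. \tag{2}
$$
Two facts follow by diagonalizing $\Sigma$.

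- The functions $\theta/\xi$, $s/\xi^2$ and $q/\xi^2$ are non-decreasing, and hence so are $m/\xi$ and $T/\xi^2$.
- $T$ increases from $0$ to $\infty$ on $(0,\xi_{\sup})$, so there is a unique $\xi_e$ with $T(\xi_e)=e^2$.

**Theorem 1.** *Let Assumption 1 hold with $C_1=C_2=C$. Take $(\nu,\Sigma)=(\mu_2-\mu_1,C)$ above, and let $\kappa=2\beta\operatorname{tr}(C^2)/p$. For an unlabelled $x_i\in\mathcal C_k$,*
$$
f_i^*=\tilde f_i+o_P(1),\qquad \tilde f_i\sim\mathcal N(\zeta_k\hat m,\hat\sigma^2),
$$
*where $\hat m=m(\min\{\xi_e,1/\kappa\})$ and $\hat\sigma^2=e^2-\rho\hat m^2$, with $1/0=\infty$. In particular, if $\kappa\xi_e\le1$, then*
$$
\hat m=m(\xi_e),\qquad \hat\sigma^2=\sigma^2(\xi_e). \tag{3}
$$

### 3.2 Role of the Kernel Curvature

The main theorem of Mai and Couillet (2020, Section 4.1) asserts (3) with no condition on $\kappa$. The condition $\kappa\xi_e\le1$ holds for every $e$ when $\kappa\le\|C\|$. This covers all kernels with $h''(\tau)\le0$, as well as the kernel $\exp(-t)$ with $C=I_p$ used in their simulations.

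The condition cannot be removed. Take $C=I_p$, $\|\mu_2-\mu_1\|=1$, fixed $c_l,c_u$, and $h(t)$ proportional to $\exp(-at)$. Then $\kappa=a$, while $\xi_e$ and the strictly increasing function $m$ depend on neither $a$ nor $p$. For $a>1/\xi_e$, Theorem 1 gives $\hat m=m(1/a)<m(\xi_e)$. The reason is that the squared norms $\|x_i\|^2$ act as one more feature, of variance $\kappa$, which carries no class information.

## 4. Further Discussion

Matching a Sudakov–Fernique upper bound with a constructive lower bound is the scheme of Montanari and Richard (2016) for non-negative principal component analysis, which is the closest work in method. Vilucchio et al. (2025) use the same scheme for non-convex generalized linear models. Both obtain the constructive half from approximate message passing. Our objective is quadratic, so a direct construction suffices and no state evolution theorem is needed.

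Several smaller ideas are also borrowed. The comparison process is of the classical Chevet–Gordon type (Gordon, 1985). Reading an empirical distribution from a Gaussian comparison follows Miolane and Montanari (2021). Our conditioning step is the one behind Gaussian bidiagonalization (Silverstein, 1985) and the analysis of message passing (Bolthausen, 2014; Bayati and Montanari, 2011). A small tilt along a top eigenvector is a standard way to avoid what Moré and Sorensen (1983) call the hard case of a trust region problem. The Taylor expansion of kernel matrices goes back to El Karoui (2010) and, for mixtures, to Couillet and Benaych-Georges (2016). Its form with one extra feature is that of Mai and Couillet (2020), as are the formulas (2).

## 5. Concluding Remarks

The formulas (2) are the saddle point equations of a function of two real variables, given in (7) below, and the denominator $c_u-q$ comes from a geometric series of ratio $q/c_u$. Because the proof uses only the value of the objective, it also gives the class-wise empirical distribution of any vector that solves (1) up to an error $o(n)$.

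## Appendix A. Generalization of Theorem 1 and Proof

### A.1 Generalized Theorem

In dimension $p+1$, let
$$
\nu=\begin{bmatrix}\mu_2-\mu_1\\ \sqrt{\beta/p}\,\operatorname{tr}(C_2-C_1)\end{bmatrix},\qquad 
\Sigma_k=\begin{bmatrix}C_k&0\\0&2\beta\operatorname{tr}(C_k^2)/p\end{bmatrix},\qquad \Sigma=\rho_1\Sigma_1+\rho_2\Sigma_2 .
$$
In Subsections A.1 and A.2, the quantities of Subsection 3.1 refer to this pair $(\nu,\Sigma)$. Set $\hat m=m(\xi_e)$, $\hat\sigma^2=\sigma^2(\xi_e)$, and
$$
\lambda(m)=\rho(2c_l+c_um),\qquad B=4\rho c_l+c_ue^2,
$$
and define $\hat\sigma_k>0$ by
$$
c_u^2\hat\sigma_k^2=\xi_e^2\lambda(\hat m)^2\,\nu^{\sf T}Q_{\xi_e}\Sigma_kQ_{\xi_e}\nu+Bq(\xi_e). \tag{4}
$$
Since $e^2=\rho\hat m^2+\hat\sigma^2$, the definition of $\sigma^2$ in (2) is equivalent to
$$
c_u^2\hat\sigma^2=\xi_e^2\lambda(\hat m)^2\,\nu^{\sf T}Q_{\xi_e}\Sigma Q_{\xi_e}\nu+Bq(\xi_e), \tag{5}
$$
so that $\hat\sigma^2=\sum_k\rho_k\hat\sigma_k^2$.

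**Theorem 2.** *Let Assumption 1 hold, and suppose that either*

*(i) $C_1=C_2$, or*

*(ii) $h''(\tau)\ge0$ and $\limsup\xi_e\|\Sigma\|<1$.*

*Then for an unlabelled $x_i\in\mathcal C_k$, we have $f_i^*=\tilde f_i+o_P(1)$ with $\tilde f_i\sim\mathcal N(\zeta_k\hat m,\hat\sigma_k^2)$.*

This is the generalized theorem of Mai and Couillet (2020, Appendix A), whose statement involves $\sqrt{h''(\tau)}$. Formula (4) agrees with the last display of their proof, while their statement misplaces a factor $\rho_1\rho_2$. The gap condition in (ii) is not in their statement. It holds, for instance, when $e$ is small or when $\nu$ has a non-vanishing component on a top eigenvector of $\Sigma$. Subsection A.4 shows that the conclusion can fail without it.

### A.2 Proof of Generalized Theorem

#### A.2.1 Main Idea

The first lemma, proved in Appendix B, replaces the kernel by a Gaussian Gram matrix.

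**Lemma 3.** *Let Assumption 1 hold, with $C_1=C_2$ or $h''(\tau)\ge0$. On an enlarged probability space there is a matrix $\Phi\in\mathbb R^{(p+1)\times n}$ with the following properties. Given the classes, its columns are independent, with law $\mathcal N(\zeta_k\nu,\Sigma_k)$ in class $k$. Moreover,*
$$
J(f^*)\ge\max_{\mathcal F}J-o_P(1),\qquad\text{where}\quad J(f)=\frac{\|\Phi Pf\|^2}{p^2}+r\,\frac{\|Pf\|^2}p. \tag{6}
$$

We condition on the classes. We may assume that their proportions, among both labelled and unlabelled samples, are within $p^{-1/3}$ of $\rho_k$, since this holds with high probability.

The maximum of $J$ turns out to be close to $V=\Psi(\hat m,\xi_e)$, where, for $m\in\mathbb R$ and $0<\xi<1/\|\Sigma\|$,
$$
\Psi(m,\xi)=\lambda(m)^2\,\nu^{\sf T}Q_\xi\nu+\frac{c_u^2(e^2-\rho m^2)}{\xi}+B\Big(r+\frac1p\operatorname{tr}\Sigma Q_\xi\Big). \tag{7}
$$
At $(\hat m,\xi_e)$, the equation $\partial_m\Psi=0$ is the first formula of (2), and $\partial_\xi\Psi=0$ is (5). As $\Psi(\cdot,\xi_e)$ is quadratic and $\Psi(\hat m,\cdot)$ is convex,
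$$
\Psi(m,\xi_e)=V-\frac{\rho c_u^2(1-\theta(\xi_e))}{\xi_e}(m-\hat m)^2,\qquad \Psi(\hat m,\xi)\ge V. \tag{8}
$$

For $f\in\mathcal F$, let $\pi_k(f)$ be the empirical distribution of its unlabelled entries in class $k$, and let
$$
D(f)=\sum_{k=1}^2\mathcal W_2^2\big(\pi_k(f),\,\mathcal N(\zeta_k\hat m,\hat\sigma_k^2)\big).
$$
This function is continuous and uniformly bounded.

The usual bound on the norm of a Gaussian matrix gives $\|\Phi\|=O(\sqrt p)$ with high probability (Vershynin, 2018). Hence, for a large constant $R$, with high probability $J$ coincides on $\mathcal F$ with
$$
J_R(f)=\max_{\|b\|\le R}\Big\{\frac2p\,b^{\sf T}\Phi Pf-\|b\|^2\Big\}+r\,\frac{\|Pf\|^2}p .
$$

**Proposition 4.** *Under (i) or (ii), there is a constant $\delta>0$ such that $\mathbb E\max_{\mathcal F}(J_R+\delta D)\le V+o(1)$.*

**Proposition 5.** *We have $\max_{\mathcal F}J\ge V-o_P(1)$.*

These statements imply Theorem 2. The variable $\max_{\mathcal F}(J_R+\delta D)-V$ is bounded below by a constant, is at least $-o_P(1)$, and has expectation at most $o(1)$. It therefore tends to zero in probability, and (6) gives
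$$
V-o_P(1)+\delta D(f^*)\le J(f^*)+\delta D(f^*)\le V+o_P(1).
$$
Thus $D(f^*)=o_P(1)$. The unlabelled samples of one class are exchangeable, so the law of $f_i^*$ is $\mathbb E\,\pi_k(f^*)$. By convexity of $\mathcal W_2^2$, its squared distance to $\mathcal N(\zeta_k\hat m,\hat\sigma_k^2)$ is at most $\mathbb E D(f^*)$, which vanishes because $D$ is bounded. An optimal coupling provides $\tilde f_i$. ∎

#### A.2.2 Detailed Arguments

**Preliminary bounds.** We have $T(\xi)=O(\xi^2)$ near zero and $\xi_e<1/\|\Sigma\|$, so $\xi_e$ is bounded away from $0$ and $\infty$. From (2), (5) and (4) respectively,
$$
1-\theta(\xi_e)=\frac{2c_l}{2c_l+c_u\hat m},\qquad 1-\frac{q(\xi_e)}{c_u}\ge\frac{4\rho c_l}B,\qquad \hat\sigma_k^2\ge\frac{B\xi_e^2\operatorname{tr}\Sigma^2}{c_u^2\,p}, \tag{9}
$$
and all three are bounded away from zero. By (5), $s(\xi_e)$ and $q(\xi_e)$ are bounded. The identity $Q_\xi=I+\xi\Sigma Q_\xi$ then gives
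$$
\|Q_{\xi_e}\nu\|=O(1),\qquad \|Q_{\xi_e}\|_F=O(\sqrt p),\qquad V=O(1). \tag{10}
$$

We use one concentration estimate. Let $\eta_k\sim\mathcal N(0,\Sigma_k/p)$, $k=1,2$, be independent. Let $M$ be symmetric with $\|M\|_F=O(\sqrt p)$, and let $x$ satisfy $\|Mx\|=O(1)$. For $w=\alpha_0x+\alpha_1\eta_1+\alpha_2\eta_2$, uniformly over bounded coefficients,
$$
w^{\sf T}Mw=\alpha_0^2\,x^{\sf T}Mx+(\alpha_1^2+\alpha_2^2)\,\frac1p\operatorname{tr}\Sigma M+o_P(1). \tag{11}
$$
Indeed, each of $x^{\sf T}M\eta_k$ and $\eta_j^{\sf T}M\eta_k$ has variance $O(1/p)$, and $|\operatorname{tr}(\Sigma_k-\Sigma)M|\le\|\Sigma_1-\Sigma_2\|_F\|M\|_F=o(p)$.

**Proof of Proposition 4.** Here $\xi=\xi_e$ and $Q=Q_{\xi_e}$. All error terms are uniform over $f\in\mathcal F$ and $\|b\|\le R$.

*Step 1: coordinates.* Write the unlabelled entries of $f$ in class $k$ as $f_i=t+m\zeta_k+v_i$, where $t,m\in\mathbb R$ and $v\in\mathbb R^{n_u}$ sums to zero over each class. The labelled entries are $2\zeta_k+o(1)$. With $\hat f=Pf$, we get
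$$
\frac{\|v\|^2}{n_u}=e^2-t^2-\rho m^2+o(1),\qquad \frac{\|\hat f\|^2}p=B-\frac{c_u^2t^2}{c_l+c_u}+o(1),\qquad \frac{(\mathbb E\Phi)\hat f}p=\lambda(m)\nu+o(1). \tag{12}
$$

*Step 2: comparison.* We use the Sudakov–Fernique inequality in the following form (Vitale, 2000; Chatterjee, 2005, Theorem 1.2). If two finite Gaussian families have equal means and $\mathbb E(X_a-X_{a'})^2\le\mathbb E(Y_a-Y_{a'})^2$ for all $a,a'$, then $\mathbb E\max X_a\le\mathbb E\max Y_a$. By monotone convergence, it extends to continuous processes on compact sets.

For independent standard Gaussian $G,g,g'$, the process $\|x\|g^{\sf T}y+\|y\|g'^{\sf T}x$ has larger increments than $x^{\sf T}Gy$. Indeed, their mean squared increments between $(x,y)$ and $(x',y')$ differ by
$$
\big(\|x\|\|y\|-\|x'\|\|y'\|\big)^2+2\big(\|x\|\|x'\|-x^{\sf T}x'\big)\big(\|y\|\|y'\|-y^{\sf T}y'\big)\ge0 .
$$
Apply this independently in each class, with $x=\Sigma_k^{1/2}b$ and $y=\hat f_{(k)}$, the restriction of $\hat f$ to class $k$. We obtain
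$$
\mathbb E\max_f\,(J_R+\delta D)\le\mathbb E\max_{f,b}\,\big(A(f,b)+\delta D(f)\big)+o(1), \tag{13}
$$
where, for $g\sim\mathcal N(0,I_n)$ independent of $\eta_1,\eta_2$,
$$
A=2b^{\sf T}w-\|b\|^2+\frac2p\sum_k\|\Sigma_k^{1/2}b\|\,g_{(k)}^{\sf T}\hat f_{(k)}+r\frac{\|\hat f\|^2}p,\qquad w=\lambda(m)\nu+\sum_k\frac{\|\hat f_{(k)}\|}{\sqrt p}\eta_k .
$$

*Step 3: two squares.* Put $\gamma_k=(\xi/c_u)\|\Sigma_k^{1/2}b\|$, and $\tilde v_i=\gamma_kg_i$ for $i$ unlabelled in class $k$. Apart from $v$, the vector $\hat f$ is bounded and constant on each of the four groups defined by class and labelling. The sum of the $g_i$ over a group is $o_P(p)$. Up to $o_P(1)$, the third term of $A$ is therefore
$$
\frac{c_u^2}\xi\cdot\frac{2\tilde v^{\sf T}v}{n_u}=\frac{c_u^2}\xi\cdot\frac{\|v\|^2-\|v-\tilde v\|^2}{n_u}+\xi\,b^{\sf T}\Sigma b+o_P(1),
$$
where we used $\|\tilde v\|^2/n_u=\sum_k\rho_k\gamma_k^2+o_P(1)$. Next,
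$$
2b^{\sf T}w-\|b\|^2+\xi\,b^{\sf T}\Sigma b=w^{\sf T}Qw-\|Q^{-1/2}(b-Qw)\|^2 .
$$
We evaluate $w^{\sf T}Qw$ by (11), which applies thanks to (10), and insert (12):
$$
A=\Psi(m,\xi)-\frac{c_u^2}\xi\Big(t^2+\frac{\|v-\tilde v\|^2}{n_u}\Big)-\|Q^{-1/2}(b-Qw)\|^2-\frac{c_u^2t^2}{c_l+c_u}\Big(r+\frac1p\operatorname{tr}\Sigma Q\Big)+o_P(1).
$$
Since $Q\succeq I$, the last parenthesis is at least $h(0)-h(\tau)-o(1)\ge-o(1)$. By (8) and (9), there is thus a constant $c>0$ such that
$$
A\le V-c\Delta+o_P(1),\qquad \Delta=t^2+(m-\hat m)^2+\frac{\|v-\tilde v\|^2}{n_u}+\|Q^{-1/2}(b-Qw)\|^2. \tag{14}
$$

*Step 4: $\Delta$ controls $D$.* By the definition of $\Delta$,
$$
\frac1{n_u}\sum_k\ \sum_{i>n_l,\ x_i\in\mathcal C_k}(f_i-\zeta_k\hat m-\gamma_kg_i)^2=O(\Delta). \tag{15}
$$
We claim that $\gamma_k^2=\hat\sigma_k^2+O(\sqrt\Delta)+o_P(1)$.

- In case (i), $\gamma_1=\gamma_2$ and $\hat\sigma_k=\hat\sigma$. Comparing norms in (15) gives $e^2=\rho\hat m^2+\gamma_k^2+O(\sqrt\Delta)+o_P(1)$, which is the claim.
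- In case (ii), $\|Q\|=O(1)$, so $b=Qw+O(\sqrt\Delta)$. The claim follows from (4), (12), and (11) with $M=Q\Sigma_kQ$, because $\xi^2p^{-1}\operatorname{tr}(\Sigma Q\Sigma_kQ)=q(\xi)+o(1)$.

As $\hat\sigma_k$ is bounded below, $|\gamma_k-\hat\sigma_k|\le O(\sqrt\Delta)+o_P(1)$. By the law of large numbers, the empirical distribution of the unlabelled $g_i$ in each class tends to $\mathcal N(0,1)$ in $\mathcal W_2$. Hence (15) gives $D(f)\le O(\Delta)+o_P(1)$.

For a small constant $\delta$, (14) now yields $\max(A+\delta D)\le V+o_P(1)$. This maximum is $O(1+\|\eta_1\|+\|\eta_2\|+\|g\|/\sqrt p)$, hence bounded in $L^2$. Its expectation is therefore at most $V+o(1)$, and (13) concludes. ∎

**Proof of Proposition 5.**

*Step 1: parameters.* Fix $\varepsilon\in(0,1)$ and a unit top eigenvector $u$ of $\Sigma$ with $u^{\sf T}\nu\ge0$. Let $\Psi_\varepsilon(\xi)$ be $\Psi(\hat m,\xi)$ with the vector $\lambda(\hat m)\nu$ replaced by $\bar w=\lambda(\hat m)\nu+\varepsilon u$. Then $\Psi_\varepsilon\ge\Psi(\hat m,\cdot)\ge V$, and $\Psi_\varepsilon$ tends to infinity at both ends of $(0,1/\|\Sigma\|)$.

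In this proof, $\xi$ is the minimizer of $\Psi_\varepsilon$, and $Q=Q_\xi$, $q=q(\xi)$. Stationarity reads
$$
c_u^2\hat\sigma^2=\xi^2\,\bar w^{\sf T}Q\Sigma Q\bar w+Bq. \tag{16}
$$
The first term on the right is at least $\varepsilon^2(\|Q\|-1)^2/\|\Sigma\|$, so $\|Q\|=O(1/\varepsilon)$. The second shows that $\varrho:=q/c_u\le1-4\rho c_l/B$. Finally, (16) and $Q^2=Q+\xi Q\Sigma Q$ give
$$
\|Q\bar w\|^2+B\Big(r+\frac1p\operatorname{tr}\Sigma Q^2\Big)=\Psi_\varepsilon(\xi)\ge V. \tag{17}
$$

*Step 2: uncovering a Gaussian matrix.* Let $G$ be a $(p+1)\times N$ standard Gaussian matrix, with $N$ of order $p$. Suppose that the past determines subspaces $X\subset\mathbb R^{p+1}$ and $U\subset\mathbb R^N$ of bounded dimension such that

- $G^{\sf T}X\subset U$;
- given the past, $G'=\Pi_{X^\perp}G\,\Pi_{U^\perp}$ is a standard Gaussian map from $U^\perp$ to $X^\perp$.

Let $x=O_P(1)$ be determined by the past, with $x\notin X$ and $\Pi_Xx=o_P(1)$. Set
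$$
x'=\Pi_{X^\perp}x,\qquad v=G'^{\sf T}x',\qquad X_+=X+\mathbb Rx,\qquad U_+=U+\mathbb Rv .
$$
Given the past, $v\sim\mathcal N(0,\|x'\|^2\Pi_{U^\perp})$, and $\Pi_{X_+^\perp}G'$ is independent of $v$. Since $v\perp U\supset G^{\sf T}X$,
$$
Gv=G'v=\frac{\|v\|^2}{\|x'\|^2}\,x'+\Pi_{X_+^\perp}G'v .
$$
The last term can be written $\|v\|\Pi_{X_+^\perp}g$, with $g\sim\mathcal N(0,I_{p+1})$ independent of the past and of $v$. Hence
$$
\|v\|^2=N\|x\|^2+o_P(p),\qquad Gv=Nx+\|v\|\,g+o_P(p). \tag{18}
$$
Now add $v$ and $g$ to the past. The block of $G'$ from $U_+^\perp$ to $X_+^\perp$ is still standard Gaussian, and $G^{\sf T}X_+\subset U_+$. The step can therefore be repeated.

*Step 3: the construction.* Let $f^0$ have labelled part $f_{[l]}$ and unlabelled entries $\zeta_k\hat m$ in class $k$. Write the centered unlabelled columns of $\Phi$ in class $k$ as $\Sigma_k^{1/2}G_k$. The initial past consists of the labelled columns and the row sums of $G_1,G_2$. Each $G_k$ thus starts with $X=\{0\}$ and with $U$ the line of constant vectors.

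Call *noise of energy $a$* a vector $\alpha_1\eta_1+\alpha_2\eta_2$ with $\alpha_1^2+\alpha_2^2=a$, where $\eta_1,\eta_2$ are as in (11) and independent of the coefficients and of everything drawn earlier. Then
$$
\Phi Pf^0/p+\varepsilon u=w_0+o(1),
$$
where $w_0$ is $\bar w$ plus a noise of energy $a_0=\|Pf^0\|^2/p=B-c_u\hat\sigma^2+o(1)$.

Fix an integer $L$. For $j=1,\dots,L$, apply Step 2 to each $G_k$ with $x=(\xi/c_u)\Sigma_k^{1/2}Qw_{j-1}$. Join the two resulting vectors into $v_j\in\mathbb R^n$, with zeros at the labelled points. The $v_j$ are mutually orthogonal and sum to zero over each class. By (18),
$$
a_j:=\frac{\|v_j\|^2}p=\frac{\xi^2}{c_u}\,w_{j-1}^{\sf T}Q\Sigma Qw_{j-1}+o_P(1),\qquad \frac{\Phi v_j}p=\xi\Sigma Qw_{j-1}+w_j+o_P(1), \tag{19}
$$
where $w_j$ is a noise of energy $a_j$. At the next step, given the current space $X$ and the coefficients of this noise, $x$ is centered Gaussian with a covariance of norm $O_P(1/p)$ and rank at least $p$. It therefore meets the conditions of Step 2.

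By (11) and (16), $a_1=c_u\hat\sigma^2(1-\varrho)+o_P(1)$, and $a_{j+1}=\varrho a_j+o_P(1)$ for $j\ge1$. For $f=f^0+v_1+\dots+v_L$, summing the geometric series gives
$$
\frac{\|f_{[u]}\|^2}{n_u}=e^2-\hat\sigma^2\varrho^L+o_P(1),\qquad \frac{\|Pf\|^2}p=\sum_{j=0}^La_j=B-c_u\hat\sigma^2\varrho^L+o_P(1).
$$
Summing (19) and using $I+\xi\Sigma Q=Q$ gives
$$
\Phi Pf/p+\varepsilon u=Q(w_0+\dots+w_{L-1})+w_L+o_P(1).
$$
Applying (11) to one noise at a time, the squared norm of the right side is
$$
\|Q\bar w\|^2+\frac Bp\operatorname{tr}\Sigma Q^2+O(\varrho^{L-1}/\varepsilon^2)+o_P(1).
$$
Since $\|\Phi\|=O(\sqrt p)$ with high probability, removing $\varepsilon u$ costs $O(\varepsilon)$, and rescaling $f_{[u]}$ so that $f\in\mathcal F$ costs $O(\varrho^L)+o_P(1)$. By (17),
$$
\max_{\mathcal F}J\ge V-O(\varepsilon)-O(\varrho^{L-1}/\varepsilon^2)-o_P(1).
$$
It remains to take $\varepsilon$ small and then $L$ large. ∎

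### A.3 Proof of Theorem 1

Here $\theta,s,q,m,T,\xi_e$ refer to the pair $(\mu_2-\mu_1,C)$, and $\xi'$ denotes the root used in Theorem 2. The bounds (9) hold for both pairs. Theorem 2(i) gives the conclusion of Theorem 1 with $m(\xi')$ in place of $\hat m$. It remains to compare $\xi'$ with $\xi^\circ=\min\{\xi_e,1/\kappa\}$.

The extra coordinate leaves $\theta,s,m$ unchanged and adds $p^{-1}(\kappa\xi)^2/(1-\kappa\xi)^2$ to $q$. Hence $\xi'\le\xi^\circ$. Passing to subsequences, there are two cases.

- If $\kappa\xi'\to1$, then $\xi'/\xi^\circ\ge\kappa\xi'\to1$.
- If $\kappa\xi'$ stays away from $1$, the added term vanishes at $\xi'$, so $T(\xi')\to e^2$ by (9). As $T/\xi^2$ is non-decreasing, $(\xi'/\xi_e)^2\ge T(\xi')/e^2\to1$.

Thus $\xi'/\xi^\circ\to1$. On $(0,\xi_e]$, the quantity $\xi\,d\theta/d\xi=\theta+s$ is bounded and $1-\theta$ is bounded below. It follows that $m(\xi')-m(\xi^\circ)\to0$. ∎

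### A.4 Necessity of a Gap for Unequal Covariances

Take $\rho_1=\rho_2$, $h(t)=\max\{3-t,0\}/2$, $C_1=\operatorname{diag}(a,1,\dots,1)$ and $C_2=I_p$, and let $\mu_2-\mu_1$ be the second basis vector. Formula (4) gives $\hat\sigma_1=\hat\sigma_2$, and so predicts the second moment $e^2$ in both classes.

Here $r=\beta=0$. With high probability, uniformly on $\mathcal F$,
$$
\sqrt{J(f)}=\sqrt a\,|g^{\sf T}f'|/p+O(1),
$$
where $f'$ collects the unlabelled scores of class 1, $g$ is a standard Gaussian vector, and the $O(1)$ bound does not depend on $a$. By (6), the solution satisfies $\|f'\|\ge(1-O(a^{-1/2}))\,e\sqrt{n_u}$ with high probability. The scores of class 2 then have mean square $O(a^{-1/2})$, which contradicts the prediction for a large fixed $a$.

## Appendix B. Gaussian Equivalent for $\hat W$

We prove Lemma 3. The classes are random in this appendix. After a translation of the data, $\mu_k=\zeta_k(\mu_2-\mu_1)$.

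*Step 1: Taylor expansion.* Let $K=\{x_i^{\sf T}x_j/p\}$, let $K^\circ$ be its off-diagonal part, and put $a_i=K_{ii}-\tau/2$. By standard Gaussian tail bounds, with high probability $\|K\|=O(1)$ and all $a_i$ and $K^\circ_{ij}$ are $O(p^{-1/2}\log p)$.

Write $\simeq$ for equality up to matrices of norm $o_P(1)$ and matrices $z1_n^{\sf T}+1_nz^{\sf T}$, which centering removes. For $i\ne j$ we have $W_{ij}=h(\tau+a_i+a_j-2K_{ij})$. The remainders of the second order expansion form a matrix of Frobenius norm $O(p^{-1/2}\log^3p)$. With $\odot$ the entrywise product,
$$
W\simeq K^\circ+(h(0)-h(\tau))I_n+h''(\tau)\big[aa^{\sf T}-2\operatorname{diag}(a)K^\circ-2K^\circ\operatorname{diag}(a)+2K^\circ\odot K^\circ\big].
$$
The terms containing $\operatorname{diag}(a)$ are $o_P(1)$, and $K^\circ\simeq K-(\tau/2)I_n$.

To handle the last term, let $Y_i=x_ix_i^{\sf T}-\mathbb E\,x_ix_i^{\sf T}$. Define $H_{ij}=p^{-2}\operatorname{tr}Y_iY_j$ for $i\ne j$, and $H_{ii}=0$. Then $K^\circ\odot K^\circ\simeq H$ and $\mathbb EH_{12}^4=O(p^{-4})$.

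Let $\Gamma$ be the covariance operator of $Y_1$ on symmetric matrices. We have $\operatorname{tr}\Gamma^2=p^4\,\mathbb EH_{12}^2=O(p^2)$. For $\|M\|_F=1$, the variance of $x_1^{\sf T}Mx_1$ is $O(1)$ within each class and $O(1+\|C_1-C_2\|_F^2)$ between classes, so $\|\Gamma\|=O(\sqrt p)$.

In $\mathbb E\operatorname{tr}H^4$, the $O(n^3)$ terms with a repeated index are each $O(p^{-4})$ by Hölder's inequality. Each term with four distinct indices equals $p^{-8}\operatorname{tr}\Gamma^4\le p^{-8}\|\Gamma\|^2\operatorname{tr}\Gamma^2=O(p^{-5})$. Thus $\mathbb E\|H\|^4=O(1/p)$, and
$$
\hat W=P\big(K+h''(\tau)aa^{\sf T}+rI_n\big)P+o_P(1). \tag{20}
$$

*Step 2: decoupling the norms.* Diagonalize $C_k=O_k\Lambda_kO_k^{\sf T}$, with the eigenvalues $\lambda_{kj}$ in decreasing order. In class $k$, write $x_i=\mu_k+O_k\Lambda_k^{1/2}G_{\cdot i}$, where $G$ is a $p\times n$ standard Gaussian matrix. Up to a shift common to all samples and an error of mean square $O(1/p)$,
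$$
\sqrt p\,a_i=\zeta_k\frac{\operatorname{tr}(C_2-C_1)}{\sqrt p}+\psi_i,\qquad \psi_i=\frac1{\sqrt p}\sum_j\lambda_{kj}(G_{ji}^2-1).
$$

Cut $\{1,\dots,p\}$ into $\ell=\lceil p^{1/4}\rceil$ consecutive blocks whose sizes differ by at most one. Replace each $\lambda_{kj}$ by the first eigenvalue of its block. The oscillations over the blocks sum to at most $\|C_k\|$, so $\psi_i$ changes by $O(1/\ell)$ in mean square.

The modified $\psi_i$ depends only on the norms of the blocks of $G_{\cdot i}$. By Lyapunov's central limit theorem and the matching of second moments, its $\mathcal W_2$ distance to $\mathcal N(0,2\operatorname{tr}(C_k^2)/p)$ vanishes. A quantile transform therefore gives a function $\psi_i'$ of these block norms that has exactly this Gaussian law, with $\mathbb E\|\psi-\psi'\|^2=o(p)$.

Now form $G'$ by keeping the direction of every block of every column of $G$ and resampling its norm independently. Then $G'$ is standard Gaussian and independent of $\psi'$. With high probability, all ratios of new to old norms are $1+O(\sqrt{\ell/p}\,\log p)$. Summing squared operator norms over the $\ell$ blocks of rows gives
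$$
\|G-G'\|^2\le\ell\,\|G\|^2\cdot O(\ell\log^2p/p)=o(p).
$$

Define the $i$-th column of $\Phi$, in class $k$, as
$$
\zeta_k\nu+\begin{bmatrix}O_k\Lambda_k^{1/2}G'_{\cdot i}\\ \sqrt\beta\,\psi_i'\end{bmatrix}.
$$
These columns have the required joint law.

*Step 3: conclusion.* If $h''(\tau)\ge0$, then (20) gives $f^{\sf T}\hat Wf/p=J(f)+o_P(1)$ uniformly on $\mathcal F$, and (6) follows.

If $h''(\tau)<0$ and $C_1=C_2$, then $\beta=0$, and uniformly on $\mathcal F$,
$$
f^{\sf T}\hat Wf/p=J(f)-|h''(\tau)|\,(\psi'^{\sf T}Pf/p)^2+o_P(1).
$$
The subtracted term is non-negative. It is $o_P(1)$ at a maximizer of $J$, because $\psi'$ is centered and independent of $\Phi$ given the classes. Hence (6) holds again. ∎
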